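# The optimal convergence rate of genetic kinetic based optimization with random leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genetic kinetic based optimization (GKBO), leaders relax towards an estimate $\hat x$ of the global minimizer, and each follower moves towards a randomly chosen leader. We ask how fast a swarm of $N$ agents with random labels can contract, and whether a better estimate would help. We prove that no choice of $\hat x$, not even the true minimizer, gives a growth exponent below $\gamma-(\chi+o(1))/\log^2N$, where $\gamma$ and $\chi>0$ are computed from a $2\times2$ matrix. The usual Laplace estimate attains this bound. For strong noise it does so on the way to the global minimizer of non-convex functions such as Rastrigin's. For small time steps it does so almost surely whenever consensus forms. For strong noise, the sign of $\gamma$ gives a sharp threshold between convergence and explosion.

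**Key words.** Global optimization; Boltzmann equations; Label switching; Branching random walks; Finite-size effects.

## 1 Introduction

Consensus-based optimization (CBO) and kinetic based optimization (KBO) minimize a non-convex function $\mathcal E$ with a swarm of agents. These drift towards a weighted mean $\hat x$ and are perturbed in proportion to their distance from it [5, 19]. Albi, Ferrarese and Totzeck [1] introduced GKBO, in which the agents switch between two roles. Leaders move towards $\hat x$ without noise, while followers move towards a random leader and explore. Their analysis concerns the Fokker–Planck limit and requires $2\nu_F>\sigma_F^2e^{\alpha(\sup\mathcal E-\inf\mathcal E)}$. Their experiments use much stronger noise, compare three choices of $\hat x$, and show that random labels can either narrow or widen the usable range of $\sigma_F$.

Later work gives a multi-modal version of GKBO [13], as well as convergence and propagation of chaos for kinetic genetic algorithms [8, 9]. For CBO, global convergence is known under a mean-square condition on the noise [14]. Exponential consensus of finite swarms is studied in [16] for common noise and in [15, 17] for independent noises. To our knowledge, neither the true rate nor the true noise threshold of GKBO has been determined.

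We regard $\hat x$ as a feedback control, which may depend arbitrarily on the past, and ask for the best rate that it can produce. The answer is
$$\gamma_N=\gamma-\frac{\chi}{\log^2N},\tag{1.1}$$
up to $o(1/\log^2N)$. The constants do not depend on $\mathcal E$, on $\alpha$ or on the dimension. Theorem 1 shows that no feedback does better. Theorems 2 and 3 show that the unmodified method attains (1.1) in two regimes, which are distinguished by an explicit exponent $\theta$. The mechanism is that a follower's new position combines two earlier positions, so that its ancestry is a branching random walk on the logarithmic scale. The Fokker–Planck limit replaces the random leader by the leaders' mean and loses this branching.

Several ideas come from elsewhere. The link between linear collision rules and branching walks is known for kinetic equations [4, 11], and Cook and Derrida [12] used it to predict Lyapunov exponents of sparse random matrices. The correction $1/\log^2N$ and its explanation by a cut-off are due to Brunet and Derrida [10]. It was proved for branching–selection systems in [6] and for the noisy KPP equation in [18]. Those models have no feedback. Here $\hat x$ is chosen after each step has been observed and acts on every agent, so the dynamics is neither linear nor monotone. We overcome this through the modulus of the empirical characteristic function, which obeys a monotone inequality that does not involve $\hat x$. We must also prove that the swarm generates, at every scale, an estimate accurate enough to sustain the optimal rate.

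Section 2 describes the method and the constants. Section 3 derives a kinetic equation with cut-off. Section 4 contains the main results, and Section 5 identifies the parameter regimes.

## 2 GKBO with random leaders

### 2.1 Binary interactions and labels

In the notation of [1], with time step $\varepsilon$, put
$$a=\varepsilon\nu_L,\quad b=\varepsilon\nu_F,\quad s=\sqrt\varepsilon\,\sigma_F,\quad p=\varepsilon\pi_{FL},\quad q=\varepsilon\pi_{LF}.$$
Agent $i$ has position $x_i^n\in\mathbb R^d$ and label $\lambda_i^n$, equal to $0$ for a follower and $1$ for a leader. Write $z_i^n=x_i^n-\hat x^n$. With anisotropic diffusion and simultaneous updates, the method reads
$$x_i^{n+1}=\hat x^n+U_i^n,\qquad U_i^n=\begin{cases}A_i^n\odot z_i^n+c\,z^n_{J_i^n},&\lambda_i^n=0,\\(1-a)z_i^n,&\lambda_i^n=1.\end{cases}\tag{2.1}$$
Here $\odot$ is the componentwise product. The components of the $A_i^n$ are independent copies of $A=1-b+s\xi$, with $\xi$ standard normal. The $J_i^n$ are independent uniformly chosen leaders, and this term is omitted if there is no leader.

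The binary rule of [1] has $c=b$. Algorithm 5.1 there uses the updated position of the leader, which gives $c=b(1-a)$. We allow both values and assume
$$0<a,b<1,\qquad s,p,q>0,\qquad p+q\le1,\qquad c<1-a.$$

The labels are independent Markov chains, started from equilibrium, with
$$P=\begin{pmatrix}1-p&p\\q&1-q\end{pmatrix},\qquad \rho_0=\frac q{p+q},\qquad\rho_1=\frac p{p+q}.$$
Note that $\rho_{\lambda'}P_{\lambda'\lambda}=\rho_\lambda P_{\lambda\lambda'}$. The initial positions are independent of the labels and i.i.d. with a compactly supported density $g_0$.

Let $\mathcal F_n$ be the history up to time $n$. An *estimator* is any adapted sequence $\hat x^n\in\mathbb R^d$. The *Laplace estimator* is
$$\hat x^n=\frac{\sum_ix_i^ne^{-\alpha\mathcal E(x_i^n)}}{\sum_ie^{-\alpha\mathcal E(x_i^n)}},\tag{2.2}$$
where $\mathcal E$ is continuous. For $\alpha=\infty$ it is the position of a best agent. We write $|\cdot|$ for the maximum norm and $D_n=\max_{i,j}|x_i^n-x_j^n|$.

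### 2.2 The spectral function

For a pair $\psi=(\psi_0,\psi_1)$ of functions of $k>0$, define
$$(\mathcal K\psi)_\lambda(k)=P_{\lambda0}\big[\mathbb E\psi_0(|A|k)+\psi_1(ck)\big]+P_{\lambda1}\psi_1((1-a)k).$$
On pairs of multiples of $k^\vartheta$, this operator acts as the positive matrix
$$K(\vartheta)=P\begin{pmatrix}m(\vartheta)&c^\vartheta\\0&(1-a)^\vartheta\end{pmatrix},\qquad m(\vartheta)=\mathbb E|A|^\vartheta.$$
Let $e^{\kappa(\vartheta)}$ be its Perron eigenvalue, with positive right eigenvector $h$.

Write $(\mathcal K\psi)_\lambda(k)=\sum_{\lambda'}\int\psi_{\lambda'}(ke^x)\mathcal K_{\lambda\lambda'}(dx)$. The probability kernel $e^{\vartheta x-\kappa(\vartheta)}(h_{\lambda'}/h_\lambda)\mathcal K_{\lambda\lambda'}(dx)$ defines a random walk $S_n$ modulated by a two-state chain $\iota_n$. This walk has drift $\kappa'(\vartheta)$ and asymptotic variance $\kappa''(\vartheta)$, and after centring and diffusive rescaling it converges to Brownian motion; see [2, Ch. XI] and [7, §19]. Given the chain, the increments are independent, and those leading to state $0$ are non-degenerate. Hence $\kappa''>0$.

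Moreover, $\kappa(0)>0$ and $\kappa(\vartheta)/\vartheta\to\infty$ as $\vartheta\to\infty$. Thus $\kappa(\vartheta)/\vartheta$ decreases up to a unique minimizer $\theta>0$ and then increases. The constants in (1.1) are
$$\gamma=\frac{\kappa(\theta)}\theta=\kappa'(\theta),\qquad\chi=\frac{\pi^2}2\,\theta\,\kappa''(\theta).$$
From now on $h$ and $S_n$ refer to $\vartheta=\theta$.

**Conventions.** We put $\ell=\log N$ and take $N$ large. Constants $C$ do not depend on $N$ or on the estimator. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$. Let $N_\lambda^n$ be the number of agents with label $\lambda$, and let $G_n=\{|N_1^n/N-\rho_1|\le N^{-1/3}\}$. If
$$|N_1^0/N-\rho_1|\le N^{-2/5},\tag{2.3}$$
then Hoeffding's inequality gives $\mathbb P(G_n^c\mid\mathcal F_0)\le2e^{-N^{1/3}/2}$ for every $n$. In equilibrium, the failure of (2.3) is negligible.

## 3 Derivation of a kinetic equation with cut-off

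### 3.1 The linear equation in a strip

For $\beta>0$ we always write $v=\gamma-\beta/\ell^2$. Given $k_0>0$, we associate to a sequence $\psi^n$ the functions $F^n$ defined by
$$\psi_\lambda^n(k)=h_\lambda e^{\theta w}F_\lambda^n(w),\qquad w=\log(k/k_0)+vn.\tag{3.1}$$
The equation $\psi^{n+1}=\mathcal K\psi^n$ then becomes
$$F_\lambda^{n+1}(w)=e^{\theta\beta/\ell^2}\,\mathbb E_\lambda F^n_{\iota_1}(w+S_1-v).$$
For a compact interval $W$, let $\mathcal P$ be the operator on the right, multiplied on both sides by $\mathbf 1_{\ell W}$. Norms in this section are supremum norms.

**Lemma 1.**

(i) If $\beta(\theta|W|)^2<\chi$, then $\|\mathcal P^n\|\le Ce^{-n/(C\ell^2)}$ for all $n$.

(ii) Let $\beta(\theta|W|)^2>\chi$, and let $I$ be a compact interval of positive length in the interior of $W$, with midpoint $w_0$. There is $n_0\le C\ell^2$, $n_0\ge1$, such that $\mathcal P^{n_0}\mathbf 1_{\ell I}\ge2$ on $\ell I$. For $n\le n_0$ we have $\|\mathcal P^n\|\le C$ and $\mathcal P^n\mathbf 1_{\ell I}(\ell w_0)\ge1/C$.

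*Proof.* With time divided by $\ell^2$ and space by $\ell$, the walk $S_n-vn$ converges to a centred Brownian motion of variance $\kappa''(\theta)$. Consider the probability that this motion stays in $W$ up to time $T_0$, maximized over the starting point. Consider also the probability that it stays in $W$ and ends in $I$, minimized over starting points in $I$. By the sine expansion of the heat kernel, both equal
$$\exp\Big(-\frac{\pi^2\kappa''(\theta)}{2|W|^2}T_0+O(1)\Big)\qquad\text{as }T_0\to\infty.$$
For $n_0=\lfloor T_0\ell^2\rfloor$, the prefactor in $\mathcal P^{n_0}$ tends to $e^{\theta\beta T_0}$. Hence a large fixed $T_0$ gives $\|\mathcal P^{n_0}\|\le1/2$ in case (i), and the first bound in case (ii). Uniformity in the starting point follows by taking convergent subsequences. In both cases $\|\mathcal P^n\|\le e^{\theta\beta T_0}$ for $n\le n_0$. The last bound holds because the motion started at $w_0$ stays in $I$ up to time $T_0$ with positive probability. ∎

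### 3.2 Persistence of the spread

Here and in Section 4.1 we work in one fixed coordinate. Let $\mathsf S_t(r,\eta)$ be the event that at least $\eta N$ followers satisfy $|z_i^t|\ge r$.

**Proposition 1.** Fix $\beta>\chi$ and $\delta,\eta>0$. Take any estimator, any initial state satisfying (2.3), any $r>0$ and any $t<\ell^7$. Outside an event that is negligible uniformly in these choices, $\mathsf S_t(r,\eta)$ implies
$$\#\big\{i:\lambda_i^n=1,\ |x_i^n-x|\ge N^{-\delta}re^{v(n-t)}\big\}\ge N^{1-\delta}\qquad\text{for all }t<n\le\ell^7,\ x\in\mathbb R.$$

*Proof.* By scaling, let $r=1$. Choose $0<\zeta<1/8$ with $\beta(1-5\zeta)^2>\chi$ and $(4+1/\theta)\zeta<\delta$.

*Step 1: comparison with a deterministic equation.* Let $f_\lambda^n$ be the empirical law of the $z_i^n$ with label $\lambda$, or $\delta_0$ if there are none. Let $\hat f^n_\lambda$ be its characteristic function and put $u_\lambda^n=1-|\hat f_\lambda^n|$. Define
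$$(\mathcal Qu)_\lambda(k)=P_{\lambda0}\big[1-(1-\mathbb Eu_0(|A|k))(1-u_1(ck))\big]+P_{\lambda1}u_1((1-a)k),$$
where the expectation is over $A$ only. On functions with values in $[0,1]$, this operator is monotone and satisfies
$$(\mathcal Q\psi-\mathcal Qu)_+\le\mathcal K(\psi-u)_+,\qquad\mathcal Q\psi\ge(1-\|\psi\|)\mathcal K\psi.\tag{3.2}$$

Fix $n,k,\lambda$ and set
$$Z(\omega)=\sum_i\mathbf 1_{\{\lambda_i^{n+1}=\lambda\}}\big(1-\cos(kU_i^n-\omega)\big).$$
Whatever $\hat x^{n+1}$ is, we have $\min_\omega Z(\omega)=N_\lambda^{n+1}u_\lambda^{n+1}(k)$. Given $\mathcal F_n$, the summands are independent and lie in $[0,2]$. The conditional mean of $e^{\mathrm ikU_i^n}$, averaged over the followers, is $\mathbb E\hat f_0^n(Ak)\,\hat f_1^n(ck)$. Therefore, on $G_n$,
$$\bar Z(\omega):=\mathbb E[Z(\omega)\mid\mathcal F_n]\ge(1-CN^{-1/3})N\rho_\lambda(\mathcal Qu^n)_\lambda(k).$$
Apply the bound $\mathbb P(Z\le\bar Z-y\mid\mathcal F_n)\le e^{-y^2/(4\bar Z)}$ with $y=N^{-\zeta}\bar Z+N^{2\zeta}$, at $N$ equally spaced values of $\omega$. Since $Z$ is $N$-Lipschitz, we obtain, except with probability $e^{-N^\zeta/2}$,
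$$u_\lambda^{n+1}(k)\ge(\mathcal Q_Nu^n)_\lambda(k),\qquad\mathcal Q_Nu:=\big[(1-2N^{-\zeta})\mathcal Qu-N^{3\zeta-1}\big]_+.\tag{3.3}$$

On $\mathsf S_t(1,\eta)$, for $n=t$ and $k\ge1$, the Gaussian noise gives $\bar Z(\omega)\ge P_{0\lambda}\eta N(1-e^{-s^2/2})$. The same argument then yields $u_\lambda^{t+1}(k)\ge\eta'$ for a constant $\eta'>0$, with the same exceptional probability. Put $\psi^0=\eta'\mathbf 1_{\{k\ge1\}}$, $\psi^{j+1}=\mathcal Q_N\psi^j$ and
$$e_j=\sup_{k,\lambda}\mathbb E\big[\mathbf 1_{\mathsf S_t(1,\eta)}\big(\psi_\lambda^j(k)-u_\lambda^{t+1+j}(k)\big)_+\big].$$
By (3.2) and (3.3), $e_{j+1}\le2e_j+e^{-N^\zeta/2}$. Hence $e_j\le e^{-N^\zeta/4}$ for $j\le\ell^7$.

*Step 2: a lower bound for $\psi^j$.* Use (3.1) with $k_0=N^{2\zeta/\theta}$, and Lemma 1(ii) with
$$W=[-(1-5\zeta)/\theta,\,0],\qquad I=[-2\zeta/\theta,\,-\zeta/\theta].$$
We have $F^0\ge N^{-\zeta}\mathbf 1_{\ell I}$. For $j\le n_0$, let $\tilde F^j=N^{-\zeta}\mathcal P^j\mathbf 1_{\ell I}$ and $\check F^j=\min(F^j,\tilde F^j)\le CN^{-\zeta}$. On $\ell W$ we have $N^{5\zeta-1}\le e^{\theta w}\le1$, so monotonicity and (3.2) give
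$$F^{j+1}\ge\mathcal P\check F^j-CN^{-2\zeta}\qquad\text{on }\ell W.$$
Since $\|\mathcal P\|\le e^{\theta\beta/\ell^2}$, induction yields $\|\tilde F^j-\check F^j\|\le C\ell^2N^{-2\zeta}$ for $j\le n_0$. Thus $F^{n_0}\ge N^{-\zeta}\mathbf 1_{\ell I}$, and the argument can be repeated indefinitely. It also gives $F^j(\ell w_0)\ge N^{-\zeta}/C$ for all $j$. Consequently
$$\psi_1^j(k_j^*)\ge2N^{-3\zeta},\qquad k_j^*=N^{\zeta/(2\theta)}e^{-vj}.$$

*Step 3: counting leaders.* By Markov's inequality, outside a negligible event, $u_1^n(k_j^*)\ge N^{-3\zeta}$ for all $n=t+1+j\le\ell^7$. For any $x\in\mathbb R$ and $y>0$,
$$u_1^n(k)\le\frac{k^2y^2}2+\frac2{N_1^n}\#\{i:\lambda_i^n=1,\ |x_i^n-x|\ge y\}.$$
Taking $k=k_j^*$ and $y=N^{-2\zeta}/k_j^*$ proves the claim. ∎

## 4 Rate estimates and convergence to the global minimum

### 4.1 A speed limit for every estimator

Over an infinite time the swarm visits very degenerate configurations, so we first show that it recovers from them. We use the elementary bound
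$$\mathbb P\big(|G|\le y\|G\|_{L^2}\big)\le Cy,\tag{4.1}$$
which holds for every Gaussian variable $G\not\equiv0$, centred or not.

**Lemma 2.** For every estimator the following hold.

(i) $\mathbb P(D_{n+1}\le yD_n\mid\mathcal F_n)\le Cy$ for all $y>0$.

(ii) There is a constant $\eta>0$ such that, from any initial state satisfying (2.3) and $D_0=1$, with probability at least $1-1/N$ the event $\mathsf S_t(e^{-\ell^4},\eta)$ occurs for some $t\le\ell^2+2$.

*Proof.* (i) If there are no followers, then $D_{n+1}=(1-a)D_n$. Otherwise, condition on the chosen leaders and let $j$ maximize $|z_j|$, so that $|z_j|\ge D_n/2$. If $j$ is a follower and $i\ne j$, then $U_j-U_i$ has standard deviation at least $s|z_j|$. If $j$ is a leader and $i$ is a follower, then $U_j-U_i$ has standard deviation $s|z_i|$ and a mean of modulus at least $(1-a-c)|z_j|-|z_i|$. In both cases its $L^2$ norm is at least $D_n/C$, and (4.1) applies.

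(ii) Let $M=\lceil\ell^2\rceil$ and $\rho=\min(\rho_0,\rho_1)$. Mark one agent with $|z_i^0|\ge1/2$. Marks are permanent, and a follower who chooses a marked leader becomes marked.

Suppose that $H\le N/2$ agents are marked. Within two steps their number grows by a factor $1+1/C$, with probability at least $1/C$. Indeed, unless it grows by a factor $3/2$ in the first step, at least $N/4$ agents remain unmarked. With probability bounded below, the relabelling then gives at least $H/C$ marked leaders and $N/C$ unmarked followers. The number of new marks in the second step is binomial with mean at least $H/C^2$. Since $O(\ell)$ such successes suffice, more than $N/2$ agents are marked at time $M$, outside a negligible event. We may also assume that $G_0,\dots,G_M$ hold.

Put $r_n=N^{-3n}/2$ and $r_*=r_M/N$. Suppose that at every time $n\le M$ fewer than $\rho N/8$ agents have $|z_i^n|\ge r_*$. For $n<M$, some leader then has $|z_i^n|,|z_i^{n+1}|<r_*$, so $|\hat x^{n+1}-\hat x^n|\le2r_*$. By (4.1), except with total probability $C\ell^2N^{-2}$, every follower with $\max(|z_i^n|,|z^n_{J_i^n}|)\ge r_n$ has $|U_i^n|\ge2r_{n+1}$. The same holds for leaders with $|z_i^n|\ge r_n$. By induction all marked agents have $|z_i^n|\ge r_n$, which is a contradiction at time $M$.

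So at some time $n\le M$ at least $\rho N/8$ agents have $|z_i^n|\ge r_*$. If at least $\rho N/16$ followers have $|z_i^n|\ge r_*/N$, we are done, because $r_*/N\ge e^{-\ell^4}$. Otherwise at least $\rho N/16$ leaders have $|z_i^n|\ge r_*$, and at least $\rho N/2$ followers have $|z_i^n|<r_*/N$. Let $y\ge r_*$ be a median of $|z_i^n|$ among these leaders. Outside a negligible event, there are two groups of at least $\eta N$ followers at time $n+1$:

- former leaders with $|z_i^n|\ge y$, for whom $|U_i^n|\ge(1-a)y$;
- former followers with $|z_i^n|<r_*/N$, $|A_i^n|\le2$ and $|z_{J_i^n}^n|\le y$, for whom $|U_i^n|\le(c+2/N)y$.

Since $c<1-a$, every possible $\hat x^{n+1}$ is at distance at least $y/C$ from all members of one group. ∎

**Theorem 1.** For every $\delta>0$ there is $N_*$, depending only on $\delta,a,b,c,s,p,q$, such that for $N\ge N_*$ and every estimator,
$$\liminf_{n\to\infty}\frac1n\log D_n\ge\gamma-\frac{\chi+\delta}{\log^2N}\qquad\text{almost surely}.$$
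In particular, if $\gamma>0$ and $N$ is large, the diameter diverges exponentially for every $\mathcal E$ and $\alpha$.

*Proof.* Take $\beta=\chi+\delta/2$ and $L=\lfloor\ell^7\rfloor$, and put
$$\Xi_j=\min\big\{vL,\ \log(D_{(j+1)L}/D_{jL})\big\}.$$
Lemma 2(i) gives $\mathbb E[\Xi_j^2\mid\mathcal F_{jL}]\le CL^2$. If the labels at time $jL$ satisfy (2.3), apply Lemma 2(ii) and Proposition 1, with a union bound over $t$. They show that $\Xi_j\ge vL-2\ell^4$ with conditional probability at least $1-2/N$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\Xi_j\mid\mathcal F_{jL}]\ge vL-3\ell^4-CL\,\mathbf 1_{\{(2.3)\text{ fails at time }jL\}}.$$
The strong law for martingales and the ergodic theorem for the labels give $\liminf_j(jL)^{-1}\log D_{jL}\ge v-4\ell^{-3}$. Lemma 2(i) and the Borel–Cantelli lemma extend this to all times. ∎

**Remark 1.** Theorem 1 covers the estimates $\hat x_F$ and $\hat x_L$ of [1], estimates with memory or a varying $\alpha$, and estimates that know the minimizer.

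### 4.2 Evolution of the moment of order $\theta$

The upper bounds rest on two scalar systems $Y^n$. Both use the labels, the chosen leaders and one component of the multipliers in (2.1).

**(I)** If $\theta<1$, let $Y_i^0=1$ and
$$Y_i^{n+1}=\begin{cases}|A_i^n|Y_i^n+cY^n_{J_i^n}+(1+|A_i^n|)e^{vn},&\lambda_i^n=0,\\(1-a)Y_i^n+e^{vn},&\lambda_i^n=1.\end{cases}$$

**(II)** If $1<\theta<2$, let $Y_i^n=z_i^n$ in (2.1), with $d=1$, $g_0$ uniform on $[-1,1]$, and $\hat x^n$ the arithmetic mean.

**Proposition 2.** Let $0<\beta<\chi$ and let $\zeta>0$ be small enough. In both cases, with probability at least $1-N^{-\zeta/2}$,
$$\frac1N\sum_i|Y_i^n|^\theta\le N^\zeta e^{\theta vn}\qquad\text{for all }n\le\ell^7.\tag{4.2}$$

*Proof.* Let $\tau$ be the first time at which the inequality in (4.2) or the event $G_n$ fails. Let $f_\lambda^n$ now denote the empirical laws of $Y^n$. Take $\Phi(y)=\min(1,|y|)$ in case (I) and $\Phi(y)=1-\cos y$ in case (II). In both cases $\Phi(y)\le2|y|^\theta$. We claim that
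$$\phi_\lambda^n(k)=\mathbb E\Big[\mathbf 1_{\{\tau>n\}}\int\Phi(ky)f_\lambda^n(dy)\Big]$$
satisfies
$$\phi^{n+1}(k)\le(1+2\ell^{-3})\mathcal K\phi^n(k)+C\ell^3(ke^{vn})^\theta.\tag{4.3}$$
In case (I) this follows by conditioning on $\mathcal F_n$, because $\Phi$ is subadditive and the label counts contribute a factor $1+O(N^{-1/3})$. Case (II) is treated in Step 2.

*Step 1: (4.3) implies (4.2).* Pass from $\phi^n$ to $F^n$ by (3.1) with $k_0=1$, and let $\bar F=\sup_{n,w,\lambda}F_\lambda^n(w)\le CN^\zeta$. Take $W=[-(1+2\zeta)/\theta,0]$, where $\beta(1+2\zeta)^2<\chi$. We have $F^0\le C$, and $F^n(w)\le Ce^{-\theta w}$ for $w\ge0$.

On $\{\tau>n\}$ all $|Y_i^n|$ are at most $N^{(1+\zeta)/\theta}e^{vn}$. On $[-1,1]$ the function $\Phi$ is comparable to $|y|^{\bar\theta}$, with $\bar\theta=1$ in case (I) and $\bar\theta=2$ in case (II). Hence
$$F^n(w)\le Ce^{(\bar\theta-\theta)(w-w_1)}\bar F\qquad\text{for }w\le w_1:=-(1+\zeta)\ell/\theta.$$
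Outside $\ell W$ we thus have $F^n\le C+CN^{-\zeta'}\bar F$, for some $\zeta'>0$. Inside $\ell W$, (4.3) gives
$$F^{n+1}\le(1+2\ell^{-3})\mathcal PF^n+C\ell^3+CN^{-\zeta'}\bar F.$$
By Lemma 1(i), $\bar F\le C\ell^5+C\ell^2N^{-\zeta'}\bar F$, so $\bar F\le C\ell^5$.

The integral $\int_0^\infty\Phi(ky)k^{-1-\theta}dk$ is a constant multiple of $|y|^\theta$. Therefore
$$\mathbb E\Big[\mathbf 1_{\{\tau>n\}}\int|y|^\theta f_\lambda^n(dy)\Big]\le Ce^{\theta vn}\int F_\lambda^n(w)\,dw\le C\ell^6e^{\theta vn}.$$
On $G_n$, one step multiplies the expected $\theta$-moment of the swarm by at most $C$ and adds at most $Ce^{\theta vn}$. Markov's inequality gives $\mathbb P(\tau=n+1)\le C\ell^6N^{-\zeta}$. Summing over $n\le\ell^7$ proves (4.2).

*Step 2: proof of (4.3) in case (II).* Here we must control the imaginary parts of $\hat f_\lambda^n$.

Let $\tilde K$ be the matrix $K$ with $m(\vartheta)$ replaced by $\tilde m(\vartheta)=\mathbb E[\operatorname{sgn}(A)|A|^\vartheta]\in(0,m(\vartheta))$. The spectral radius of $\tilde K(\theta)$ is less than $e^{\theta\gamma}$. Fix $\vartheta\in(1,\theta)$ such that the spectral radius of $\tilde K(\vartheta)$ is less than $e^{\vartheta\gamma}$.

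Write $\|Z\|_{r,n}=\|Z\mathbf 1_{\{\tau>n\}}\|_{L^r}$ and $\Delta_n=N^{-1}\sum_iU_i^n$, so that $Y_i^{n+1}=U_i^n-\Delta_n$. Let $f_\lambda^{n+}$ be the empirical law of the $U_i^n$ with $\lambda_i^{n+1}=\lambda$. If $|g(y)|\le|y|^\sigma$ with $\sigma\in\{1,\vartheta\}$, then
$$\int g\,df_\lambda^{n+}=P_{\lambda0}\iint\mathbb Eg(Ay+cy')f_0^n(dy)f_1^n(dy')+P_{\lambda1}\int g((1-a)y)f_1^n(dy)+\mathrm{err},\tag{4.4}$$
where, for small $\zeta$,
$$\|\mathrm{err}\|_{\theta/\sigma,\,n+1}\le C\big(N^{\sigma/\theta-1}+N^{-1/3}\big)N^\zeta e^{\sigma vn}\le N^{-2\zeta}e^{\sigma vn}.$$
The term $N^{-1/3}$ comes from the label counts. The other comes from the von Bahr–Esseen inequality [3], applied given $\mathcal F_n$: independent centred variables satisfy $\mathbb E|\sum Z_i|^r\le2\sum\mathbb E|Z_i|^r$ for $1\le r\le2$.

Let $M_\lambda^n$ be the mean of $f_\lambda^n$, and let $\mathfrak m_n=M_0^n-M_1^n$. The total mean is zero, so $M_0^n=\mathfrak m_nN_1^n/N$ and $M_1^n=-\mathfrak m_nN_0^n/N$. Then (4.4) gives
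$$\mathfrak m_{n+1}=(1-p-q)\Big[(1-b)\frac{N_1^n}N+(1-a-c)\frac{N_0^n}N\Big]\mathfrak m_n+\mathrm{err}.$$
The coefficient lies in $[0,(1-p)(1-b)]$. This upper bound is less than $e^\gamma$, since $e^{\theta\gamma}>(1-p)m(\theta)\ge((1-p)(1-b))^\theta$. As $\|\mathfrak m_0\|_{\theta,0}\le CN^{-1/2}$, we obtain, using (4.4) again for $\Delta_n$,
$$\|M_\lambda^n\|_{\theta,n}+\|\Delta_n\|_{\theta,n+1}\le CN^{-2\zeta}e^{vn}.\tag{4.5}$$

Next take $g(y)=\sin y-y$ and $H_\lambda^n(k)=\int g(ky)f_\lambda^n(dy)$. We have $|g'(y)|=\Phi(y)\le2|y|^{\vartheta-1}$ and
$$g(x+y)=g(x)\cos y+g(y)\cos x-x\Phi(y)-y\Phi(x).$$
On $\{\tau>n\}$, the double integral in (4.4) for $g(k\,\cdot)$ therefore has modulus at most
$$|\mathbb EH_0^n(Ak)|+|H_1^n(ck)|+Ck^\vartheta(|M_0^n|+|M_1^n|)N^\zeta e^{(\vartheta-1)vn}.$$
On $\{\tau>n+1\}$, the shift by $\Delta_n$ contributes at most $Ck^\vartheta(|\Delta_n|N^\zeta e^{(\vartheta-1)vn}+|\Delta_n|^\vartheta)$.

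The function $H_0^n$ is odd, and the density $\pi_A$ of $A$ satisfies $\pi_A(x)\ge\pi_A(-x)$ for $x>0$. Thus $\mathbb EH_0^n(Ak)$ is the integral of $H_0^n(xk)$ over $x>0$ against the non-negative weight $\pi_A(x)-\pi_A(-x)$, whose $\vartheta$-moment is $\tilde m(\vartheta)$. By Minkowski's inequality and (4.5), the numbers $\mathcal J_\lambda^n=\sup_kk^{-\vartheta}\|H_\lambda^n(k)\|_{\theta/\vartheta,n}$ satisfy
$$\mathcal J^{n+1}\le\tilde K(\vartheta)\mathcal J^n+Ce^{\vartheta vn},\qquad\mathcal J^0\le C.$$
Hence $\mathcal J^n\le Ce^{\vartheta vn}$. Since $\operatorname{Im}\hat f_\lambda^n(k)=kM_\lambda^n+H_\lambda^n(k)$ has modulus at most one,
$$\mathbb E\big[\mathbf 1_{\{\tau>n\}}(\operatorname{Im}\hat f_\lambda^n(k))^2\big]\le4\|kM_\lambda^n\|_{\theta,n}^\theta+4\|H_\lambda^n(k)\|_{\theta/\vartheta,n}^{\theta/\vartheta}\le C(|k|e^{vn})^\theta.\tag{4.6}$$

Finally, for complex $\varphi,\varphi'$ of modulus at most one and real $x,y$,
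$$1-\operatorname{Re}(\varphi\varphi')\le(1-\operatorname{Re}\varphi)+(1-\operatorname{Re}\varphi')+|\operatorname{Im}\varphi\operatorname{Im}\varphi'|,$$
$$\Phi(x-y)\le(1+\ell^{-3})\Phi(x)+(1+\ell^3)\Phi(y).$$
Apply these with $\varphi=\hat f_0^n(Ak)$, $\varphi'=\hat f_1^n(ck)$, $x=kU_i^n$ and $y=k\Delta_n$. Together with (4.5) and (4.6), they give (4.3). ∎

### 4.3 Convergence to the global minimum

Assume that, for some $\mu\ge1$ and $c_1,c_2>0$,
$$c_1|x-x^*|^\mu\le\mathcal E(x)-\mathcal E(x^*)\le c_2|x-x^*|^\mu\qquad\text{for all }x\in\mathbb R^d.\tag{4.7}$$
This allows infinitely many local minima, and it holds with $\mu=2$ for the Rastrigin function. The support of $g_0$ need not contain $x^*$. We measure the error by
$$\mathcal V_n=\Big(\frac1N\sum_i|x_i^n-x^*|^\theta\Big)^{1/\theta}.$$

**Theorem 2.** Let $\theta<1$, assume (4.7), and use the Laplace estimator with any $\alpha=\alpha_N\in[1,\infty]$. Fix $T,\delta>0$. With probability tending to one as $N\to\infty$,
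$$N^{-\delta}e^{n\gamma_N}\le\mathcal V_n\le N^\delta e^{n\gamma_N},\qquad|\hat x^n-x^*|\le N^\delta e^{n\gamma_N}$$
for all $n\le T\log^3N$ such that $e^{n\gamma_N}\ge\alpha^{-1/\mu}$.

*Proof.* Let $x^*=0$ and $R_n=e^{n\gamma_N}$, and consider only times in the stated range. It suffices to prove the bounds for small $\delta$, with a fixed multiple of $\delta$ in the exponents. The constants below do not depend on $\delta$.

The weights in (2.2) have entropy at most $\ell$, so the weighted mean of $\mathcal E$ is at most $\min_i\mathcal E(x_i^n)+\ell/\alpha$. Jensen's inequality and (4.7) give
$$|\hat x^n|\le C\min_i|x_i^n|+C\ell\alpha^{-1/\mu}.\tag{4.8}$$
We prove by induction that
$$|\hat x^n|\le N^\delta R_n.\tag{4.9}$$

*Step 1: the first iterations.* By (2.1) and (4.8), on $G_n$,
$$\mathbb E\Big[\frac1N\sum_i|x_i^{n+1}|\,\Big|\,\mathcal F_n\Big]\le\frac CN\sum_i|x_i^n|+C\ell.$$
Markov's inequality gives $|\hat x^n|\le\ell^2C_0^{n+1}$ for all $n\le\ell$, with probability tending to one. Put $n_1=\lceil\delta\ell/C_1\rceil$ with $C_1$ large. Then (4.9) holds for $n\le n_1+d+1$, and $R_n$ changes by a factor of at most $N^\delta$ over $n_1+d+1$ steps.

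*Step 2: bounds on the swarm.* Choose $0<\beta^-<\chi<\beta^+$ with $(\beta^+-\beta^-)T\le\delta$. A follower satisfies
$$x_i^{n+1}=A_i^n\odot x_i^n+cx^n_{J_i^n}+(1-c-A_i^n)\odot\hat x^n,$$
and a leader satisfies $x_i^{n+1}=(1-a)x_i^n+a\hat x^n$. So if (4.9) holds before time $n$, each coordinate of $x_i^n$ has modulus at most $N^\delta Y_i^n$, where $Y$ is the corresponding system (I) with $\beta=\beta^-$. On the event of Proposition 2, with $\zeta<\theta\delta/2$, this gives
$$\mathcal V_n\le N^{3\delta}R_n.\tag{4.10}$$

Each marginal of $g_0$ charges two separated intervals. Hence, outside a negligible event, $\mathsf S_0(r,\eta)$ holds in every coordinate for some constants $r,\eta$. Proposition 1 with $\beta=\beta^+$ then gives, for all $n\ge1$, all coordinates $l$ and all $x\in\mathbb R$,
$$\#\{i:\lambda_i^n=1,\ |x_{i,l}^n-x|\ge N^{-3\delta}R_n\}\ge N^{1-\delta}.\tag{4.11}$$
This proves the lower bound on $\mathcal V_n$ for $n\ge1$. For $n=0$ it follows from the law of large numbers.

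*Step 3: the swarm renews its estimate.* Let $n>n_1+d+1$ and $t=n-n_1-d-1$. Put
$$\Gamma=5+2/\theta,\qquad\underline R=N^{-\Gamma\delta}R_n,\qquad\overline R=N^{\Gamma\delta}R_n.$$
Call a time $j\in[t,n)$ *regular* if

- $G_j$ holds and $|\hat x^j|\le\overline R$;
- at most $N^{1-2\delta}$ agents have $|z_i^j|>\overline R$;
- for all $l$ and $x$, at least $N^{1-\delta}$ leaders have $|z_{i,l}^j-x|\ge\underline R$.

This event belongs to $\mathcal F_j$. If (4.9) holds before time $n$, then (4.10) and (4.11) make all these times regular. We show that, outside a negligible event, their regularity implies $\min_i|x_i^n|\le R_n$. By (4.8), this closes the induction.

Let $r_0=c\underline R/2$ and $B=e^{3\Gamma C_1}$, so that $B^{n_1}r_0\ge\overline R$. Let $C_2=2B+s+4$. For $0\le k\le d+n_1$, let $\mathcal A_k$ be the set of followers at time $t+k$ with
$$|z_i|\le C_2^k\overline R,\qquad|z_{i,l}|\ge B^{(k-d)_+}r_0\quad\text{for }l\le\min(k,d).$$
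Thus we first make the coordinates non-degenerate one by one, and then enlarge them. Regularity gives $|\mathcal A_0|\ge\rho_0N/2$.

Suppose that $t+k$ is regular, with $k<d+n_1$, and fix a vector $\Delta$ with $|\Delta|\le2\overline R$. Say that $i\in\mathcal A_k$ *succeeds* if it stays a follower, chooses a leader with $|z_J|\le\overline R$, has noise $|\xi|\le2B/s+1$, and satisfies
$$|U_{i,l}-\Delta_l|\ge2B^{(k+1-d)_+}r_0\qquad\text{for }l\le\min(k+1,d).$$
If $k<d$, then given $\xi_{k+1}$, at least $N^{1-\delta}/2$ admissible leaders fulfil the condition for $l=k+1$. Given the leader, the condition for $l\le\min(k,d)$ holds whenever $\xi_l$ has the appropriate sign and $2B/s\le|\xi_l|\le2B/s+1$. So the success probability is at least $N^{-\delta}/C$ for $k<d$, and at least $1/C$ for $k\ge d$.

Successes are conditionally independent. As long as $|\mathcal A_k|\ge N^{1/2}$, Chernoff's bound applies simultaneously to all $\Delta$ in a grid of mesh $r_0$, which has polynomially many points. If $t+k+1$ is regular, the true shift $\hat x^{t+k+1}-\hat x^{t+k}$ is within $r_0$ of a grid point. Every agent that succeeds for this point belongs to $\mathcal A_{k+1}$. For small $\delta$ it follows that, outside a negligible event,
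$$|\mathcal A_{d+n_1}|\ge N^{1-C_3\delta},\qquad\overline R\le|z_{i,l}^{n-1}|\le N^{C_3\delta}R_n\quad\text{for }i\in\mathcal A_{d+n_1},\ l\le d.$$

Each such agent chooses a leader with $|z_J|\le\overline R$ with probability at least $1/2$. The coordinates $x_{i,l}^n$ are then independent Gaussians, with standard deviation $s|z_{i,l}^{n-1}|$ and mean of modulus at most $3|z_{i,l}^{n-1}|$. Hence $|x_i^n|\le R_n$ with conditional probability at least $N^{-dC_3\delta}/C$. If $(d+1)C_3\delta<1/2$, it is negligible that no agent achieves this. A union bound over $n\le T\ell^3$ completes the proof. ∎

**Remark 2.** At $n=T\log^3N$ the correction in (1.1) contributes the factor $N^{-\chi T}$, so Theorem 2 resolves the constant $\chi$. For $\theta<1$ and $\alpha=\infty$, the two theorems give a sharp alternative. If $\gamma\le0$, large swarms reach the global minimizer to within any prescribed negative power of $N$, with probability tending to one. If $\gamma>0$, they explode almost surely.

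### 4.4 The rate of consensus

Let $\mathcal C$ be the event that all agents converge to a common point.

**Theorem 3.** Let $1<\theta<2$ and $\delta>0$, and let $N\ge N_*(\delta,a,b,c,s,p,q)$. Use the Laplace estimator with any continuous $\mathcal E$ and any $0\le\alpha<\infty$. Almost surely on $\mathcal C$,
$$\gamma-\frac{\chi+\delta}{\log^2N}\le\liminf_{n\to\infty}\frac{\log D_n}n\le\limsup_{n\to\infty}\frac{\log D_n}n\le\gamma-\frac{\chi-\delta}{\log^2N}.$$
If $\gamma<0$, then $\mathbb P(\mathcal C)\to1$ as the support of $g_0$ shrinks to a point.

*Proof.* The lower bound is Theorem 1. Assume $\delta<\chi$, and take $\beta=\chi-\delta/2$ and $L=\lfloor\ell^7\rfloor$.

For prescribed weights in (2.2), one step acts linearly on each coordinate vector in $\mathbb R^N$ and fixes the constant vectors. Modulo constants, with the diameter as norm, its norm is at most $C(1+\max_i|A_i^n|)$. Let $\Pi$ be the product of $L$ steps with uniform weights.

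Let $x$ be uniform on $[-1,1]^N$ and independent of $\Pi$. One of the linear forms $(\Pi x)_i-(\Pi x)_j$ has a coefficient of modulus at least $\|\Pi\|/N$. So $\Pi x$ has diameter at least $N^{-2}\|\Pi\|$, except with probability $1/N$. Proposition 2(II) now gives $\log\|\Pi\|\le vL+C\ell$, except with probability $2N^{-\zeta/2}$. The one-step bound and the Cauchy–Schwarz inequality control the exceptional event, and we obtain
$$\mathbb E\max(\log\|\Pi\|,vL)\le vL+C\ell.\tag{4.12}$$

Now fix $N$. By dominated convergence, (4.12) remains true if $\|\Pi\|$ is replaced by its supremum over all weight sequences in a small neighbourhood of the uniform weights. On $\mathcal C$ the actual weights eventually stay in this neighbourhood, by continuity of $\mathcal E$. The ergodic theorem over blocks of length $L$, with the one-step bound for intermediate times, gives $\limsup n^{-1}\log D_n\le v+C\ell^{-6}$ on $\mathcal C$.

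If $\gamma<0$, the same estimate gives $D_n+\max_i|x_i^{n+1}-x_i^n|\le ZD_0e^{\gamma n/2}$ until the weights leave the neighbourhood. Here $Z$ is almost surely finite and independent of the initial positions. When $ZD_0$ is small, the agents stay near their starting point, the weights never leave, and $\mathcal C$ occurs. ∎

**Corollary 1.** If $\theta\in(0,1)\cup(1,2)$, the smallest almost sure growth exponent of $D_n$ that an estimator can achieve is $\gamma-(\chi+o(1))/\log^2N$.

*Proof.* The lower bound is Theorem 1. For $\theta>1$ take the arithmetic mean, for which the preceding proof does not need the event $\mathcal C$. For $\theta<1$ take $\hat x^n\equiv0$. The norm of $L$ steps on $(\mathbb R^N,|\cdot|)$ is then at most $\max_iY_i^L$ for system (I). Proposition 2 gives (4.12) again, and the ergodic theorem concludes. ∎

## 5 Parameter regimes

**Proposition 3.** In (i) and (ii), fix $\nu_F,\nu_L,\pi_{FL},\pi_{LF}$.

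(i) For every fixed $\sigma_F$ and all small $\varepsilon$, we have $1<\theta<2$ and $\gamma<0$.

(ii) For $s$ in a compact subset of $(0,\infty)$ and all small $\varepsilon$, we have $\theta<1$, and $\mathbb E\log|A|\ge0$ implies $\gamma>0$. If $s$ is fixed and $\mathbb E\log|1+s\xi|<0$, then $\gamma<0$ for all small $\varepsilon$.

(iii) Let $c=b(1-a)$ and fix $b,s,p,q$. As $a\to1$, we have $\gamma\to-\infty$ and eventually $\theta<1$.

*Proof.* (i) For $\vartheta>1$, the ratio $\kappa(\vartheta)/\varepsilon$ tends to the largest eigenvalue $\Lambda(\vartheta)$ of
$$\begin{pmatrix}-\pi_{FL}-\vartheta\nu_F+\frac12\vartheta(\vartheta-1)\sigma_F^2&\pi_{FL}\\\pi_{LF}&-\pi_{LF}-\vartheta\nu_L\end{pmatrix}.$$
For $\vartheta=1$ the upper right entry gains $\nu_F$, so the limit exceeds $\Lambda(1)$. The function $\Lambda$ is convex, analytic and nonlinear, with $\Lambda(0)=0$ and $\Lambda(1)<0$. Hence $\Lambda(\vartheta)/\vartheta$ is strictly increasing. For $\vartheta$ slightly above $1$ and small $\varepsilon$, it follows that $\kappa(\vartheta)/\vartheta<\min\{0,\kappa(1),\kappa(2)/2\}$.

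(ii) Now $e^{\kappa(\vartheta)}\to\max(1,\mathbb E|1+s\xi|^\vartheta)$, locally uniformly in $s$. Since $\mathbb E|1+s\xi|>1$, Jensen's inequality gives $2\kappa(1/2)<\kappa(1)$ for small $\varepsilon$. Thus $\theta<1$.

Suppose that $\mathbb E\log|A|\ge0$ and $\gamma\le0$. Then $1+\theta^2/C\le m(\theta)<1/(1-p)$, so $\theta=O(\sqrt\varepsilon)$ and $c^\theta\to1$. The diagonal entries of $K(\theta)$ are at least $1-C\varepsilon$, and the product of the other two is at least $\varepsilon/C$. Hence $e^{\kappa(\theta)}\ge1-C\varepsilon+\sqrt{\varepsilon/C}>1$, a contradiction.

For the last claim, fix $\vartheta>0$ with $\mathbb E|1+s\xi|^\vartheta<1$. Then $1-K_{00}\ge1/C$, $1-K_{11}\ge\varepsilon/C$ and $K_{01}K_{10}=o(\varepsilon)$, so $\kappa(\vartheta)<0$.

(iii) Here $\kappa(\vartheta)/\vartheta\to\vartheta^{-1}\log((1-p)m(\vartheta))$, which tends to $-\infty$ as $\vartheta\to0$. For $\vartheta\ge1$ we always have $\kappa(\vartheta)/\vartheta\ge\log((1-p)(1-b))$. ∎

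**Remark 3.** With $\hat x$ fixed at the minimizer, a KBO agent has growth exponent $\mathbb E\log|A|$. By (ii) and continuity, for small $\varepsilon$ there are noise levels, just below the first zero of this exponent, at which $\mathbb E\log|A|<0<\gamma$. A follower attracted to a fixed point would then contract, and so would a leader, but a large GKBO swarm explodes for every estimator. By (iii), fast leaders have the opposite effect and stabilize any given noise level.

Both effects agree qualitatively with Test 6 of [1]. There, random labels give a smaller success range than KBO for $\varepsilon=0.01$, where $a=0.1$. They give a larger one for $\varepsilon=0.1$, where $a=1$, which lies on the boundary of our assumptions.

## 6 Conclusion

For GKBO with random labels and anisotropic noise, a $2\times2$ matrix determines a speed limit that no estimate of the minimizer can beat. The Laplace estimate attains this limit, including its correction of order $1/\log^2N$.

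The lower bound holds for every $\theta$, while the matching upper bounds leave out $\theta=1$ and $\theta\ge2$. Theorem 2 covers of order $\log^3N$ iterations. Theorem 3 covers infinite time but does not locate the consensus point. All results are asymptotic in $N$, and they do not address the weighted labelling strategy of [1].
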